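# The Price of Pooling in Retrospective Inference for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

Data from a contextual bandit are often analyzed as one pooled sample. The order of the rounds is ignored, and the assignment probabilities are either ignored or replaced by their time average. Likelihood-based methods and standard estimators for iid data are of this kind. Adaptive sampling is known to bias particular pooled estimators. We ask how accurate the best pooled estimator of a policy value can be.

We answer this question for bounded rewards and assignment probabilities bounded away from zero. For any convex class of logging rules, a known context distribution, and any locally nonparametric reward model, root-$T$ pooled estimation is possible if and only if the class, weighted by the target policy, has finite Gaussian width. For $\alpha$-Hölder logging rules with $\alpha<d/2$, $\beta$-Sobolev mean rewards, and a context density on $[0,1]^d$ bounded above and below, the pooled minimax rate is exactly $T^{-(\alpha+\beta)/(2\beta+d)}$. This is polynomially slower than root-$T$ for every $\beta$. A subgroup estimator attains the rate without using any assignment probabilities, and knowing their exact time average does not improve it.

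Key words: contextual bandits, policy evaluation, minimax rates, Gaussian width, likelihood principle

## 1. Introduction

An analyst who evaluates a treatment policy on data from a past adaptive experiment must decide how much of the experiment's history to use. One option is to weight each observation by the assignment probability in force when it was collected. This gives unbiased scores and martingale limit theory. The other is to *pool*, that is, to treat the observations as an unordered sample from the average design.

Pooling has strong arguments in its favor. When the logging rules are fixed in advance, efficient estimators are based on the average propensity (Kallus et al. 2021). The likelihood of the environment does not depend on the order of the rounds, so maximum likelihood and ordinary Bayesian analyses pool automatically. A log released without time stamps or propensities may leave no other choice.

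Our starting point is the manuscript *Retrospective Inference for Stochastic Contextual Bandits* (hereafter RI). It reduces variance by weighting scores within subgroups of contexts and normalizing the weights at the end of the experiment. In the simplest case, its inverse-variance weights give exactly a pooled estimator (Remark 1). Its guarantees require a fixed number of subgroups and convergent weight totals, and it asks whether the convergence requirement reflects a real obstacle. Other guarantees for pooled analyses also impose stability or complexity conditions. This raises the question of whether a better pooled estimator, perhaps with a bias correction, could do without such conditions.

We determine what pooled estimators can achieve when rewards are bounded and assignment probabilities have a fixed positive floor. In this setting, weighting by individual propensities always has error $O(T^{-1/2})$, so any additional error is due to pooling.

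Our first result covers every convex class of logging rules, with a known context distribution and a locally nonparametric reward model. Up to constants that depend only on the floor, the pooled minimax error is asymptotically $(1+\mathrm{gw})/\sqrt T$, where $\mathrm{gw}$ is the policy-weighted Gaussian width of the class. If the width is infinite, no pooled estimator is uniformly root-$T$ consistent, even for analytic mean rewards.

Our second result gives the rate in smoothness models. Suppose that the context density on $[0,1]^d$ is bounded above and below and that mean rewards are $\beta$-Sobolev. Suppose also that the logging rules are $\alpha$-Hölder, with $\alpha<d/2$, and stay within $\delta$ of uniform randomization. Then the pooled minimax error has order
$$
T^{-1/2}+\min\left\{\delta,\;T^{-\alpha/(2\beta+d)}\right\}T^{-\beta/(2\beta+d)},
$$
with no logarithmic gap. The lower bound constructs two-batch experiments whose pooled data are indistinguishable from iid data with a different policy value.

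Section 2 sets up the problem and Section 3 constructs our estimators. Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the Appendix.

### 1.1. Related Literature

Nie et al. (2018) and Shin et al. (2019) analyze the bias of sample means under adaptive sampling. Hadad et al. (2021), Bibaut et al. (2021), Zhan et al. (2021) and Leiner et al. (2026) obtain normal limits by reweighting with round-specific propensities.

A second line of work gives sufficient conditions for analyzing adaptive data as if they were iid. It goes back to the stability condition of Lai and Wei (1982). Zhang and van der Laan (2025) and Li and Simchi-Levi (2026) study efficiency through the average design. Closest to our question, Shen et al. (2026) show that the iid one-step estimator remains efficient in linear sieve models under directional stability. They need a remainder, which includes the product of design fluctuation and regression error, to be negligible. Our results supply converses to this kind of guarantee. In our Sobolev model, a product of this form is unavoidable for every pooled estimator.

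The closest impossibility result is that of Robins and Ritov (1997). For iid data, they show that estimators that ignore a known propensity can fail when the outcome regression is unrestricted. Using the propensity repairs that failure, and so does smoothness: with Hölder classes and bounded densities, $\alpha+\beta>d/2$ permits root-$T$ estimation (Liu et al. 2017), and this threshold is sharp (Robins et al. 2009). Under adaptivity, we find that neither the average propensity nor any amount of reward smoothness suffices.

Lin et al. (2023) study dimension-dependent limits in adaptive linear models, where the ordered data are available but the design is unrestricted. The preprint *Two Histograms Can Match a Full Adaptive Log* considers what a pooled record hides in a different estimation problem for adaptive sequences.

We borrow several techniques. Truncated chaining is due to Mendelson and Zinn (2006), and the complex products in our proofs are those of McLeish (1974). Fourier debiasing of smooth functionals appears in Zhou and Li (2019). Comparing two mixtures of bump functions follows Robins et al. (2009). Our exponent also arises in density estimation under adversarial losses (Liang 2021), where a whole class of linear functionals must be estimated at once. Here it arises for one fixed functional.

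## 2. Problem Formulation

There are $K\ge2$ arms. Let $H_t$ be the history after round $t$, including the agent's private randomization. Before round $t$, the agent chooses an $H_{t-1}$-measurable *logging rule* $e_t(x,w)$ from a class $\mathcal E$. A context $X_t\sim P$ arrives independently of $H_{t-1}$, and the arm $W_t$ is drawn from $e_t(X_t,\cdot)$. Given $Z_t=(X_t,W_t)$, the reward $Y_t\in[0,1]$ is drawn from a fixed law with mean $\mu(Z_t)$.

Let $\nu$ be the product of $P$ and counting measure on the arms, and let $\|\cdot\|$ be the $L_2(\nu)$ norm. We fix an arbitrary measurable target policy $\pi(x,w)$. Its value and the *pooled propensity* are
$$
Q=\int\pi\mu\,d\nu,\qquad \bar e=\frac1T\sum_{t=1}^Te_t .
$$

**Definition 1.** A *pooled estimator* is a measurable, possibly randomized function of $\bar e$ and the list $(Z_t,Y_t)_{t\le T}$ whose distribution is unchanged when the list is permuted.

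Given a class $\mathcal P$ of context laws and a class $\mathcal M$ of mean rewards, define
$$
R_T=\inf_{\widehat Q\text{ pooled}}\ \sup\ \mathbb E|\widehat Q-Q| .
$$
The supremum is over $P\in\mathcal P$, reward laws with $\mu\in\mathcal M$, and agents whose rules lie in $\mathcal E$. The estimator may depend on $\pi,\mathcal P,\mathcal M$ and $\mathcal E$. It is not given the agent's algorithm.

**Remark 1.** The basic example is pooled inverse propensity weighting,
$$
\frac1T\sum_{t=1}^T\frac{\pi(Z_t)}{\bar e(Z_t)}Y_t. \tag{1}
$$
For a fixed-arm policy and no regression adjustment, (1) is the contextual `MinVar` estimator of Zhan et al. (2021). It is also RI's `propscore` subgroup estimator if the rules are constant on subgroups. Other examples are doubly robust estimators with randomly cross-fitted nuisances, maximum likelihood estimators, and posterior summaries. The prior may depend on $\bar e$, in the spirit of Ray and van der Vaart (2020).

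## 3. Pooled Estimation

The difficulty with (1) is that $\bar e$ depends on the rewards it is used to weight. We give two ways to control this dependence.

### 3.1. Chained Weighting

Suppose that $P$ is known. Let $\mathbb G$ be the centered Gaussian process on $L_2(\nu)$ with $\mathbb E[\mathbb G(f)\mathbb G(g)]=\int fg\,d\nu$. The *width* of a set of functions is the supremum of $\mathbb E\max_f\mathbb G(f)$ over its finite subsets. We write $\mathrm{gw}$ for the width of $\{\pi e:e\in\mathcal E\}$.

When $\mathrm{gw}<\infty$, we show in Appendix A that $\{\pi/e:e\in\mathcal E\}$ has finite subsets $\mathcal F_0,\dots,\mathcal F_N$ with the following properties. The set $\mathcal F_N$ is a $T^{-1/2}$-net, $|\mathcal F_0|=1$, $|\mathcal F_n|\le2^{2^n}$, and
$$
\sum_{n=0}^N2^{n/2}\operatorname{dist}(f,\mathcal F_n)\le C\,\mathrm{gw}\qquad\text{for all }f\in\mathcal F_N. \tag{2}
$$
Let $f_N$ be the point of $\mathcal F_N$ nearest to $\pi/\bar e$, and let $f_n$ be the point of $\mathcal F_n$ nearest to $f_N$. Put
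$$
\Delta_n=f_n-f_{n-1},\qquad \widetilde\Delta_n=\Delta_n\mathbf 1\left[|\Delta_n|\le\sqrt T\,2^{-n/2}\|\Delta_n\|\right].
$$
The *chained weighting estimator* is
$$
\widehat Q_{T,C}=\frac1T\sum_{t=1}^T\Big(f_0+\sum_{n=1}^N\widetilde\Delta_n\Big)(Z_t)\,Y_t. \tag{3}
$$

### 3.2. Debiased Subgroup Regression

Now let the contexts lie in $[0,1]^d$, with $P$ and $\bar e$ unknown. Divide the space into $G=h^{-d}$ cubes $\mathcal X_g$ of side $h$, and put $m=T/G$.

The estimate within a cube has noise of order $m^{-1/2}$. An agent with $\alpha$-Hölder rules can respond to this noise by moving the propensity in each cube by $h^\alpha$. This creates a bias of order $h^\alpha m^{-1/2}$ with the same sign in every cube. Local polynomial approximation contributes a bias of order $h^{\alpha+\beta}$. The two balance at $h\asymp T^{-1/(2\beta+d)}$.

To accommodate an arbitrary policy, write
$$
Q=\sum_w\big\{Q(1+\pi(\cdot,w),w)-Q(1,w)\big\},\qquad Q(q,w)=\int q(x)\mu(x,w)\,dP(x). \tag{4}
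$$
It therefore suffices to treat one arm $w$ and one known function $q$ with values in $[1,2]$. Let $\phi_g(x)$ list the monomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ in the coordinates that rescale $\mathcal X_g$ to the unit cube. Define
$$
O_{t,g}=\frac{\mathbf 1[X_t\in\mathcal X_g]\,q(X_t)}m\Big(\phi_g,\ \mathbf 1[W_t=w]\phi_g\phi_g^\top,\ \mathbf 1[W_t=w]Y_t\phi_g\Big),
$$
with $\phi_g$ evaluated at $X_t$. We regard this triple as a vector in a Euclidean space. Its conditional mean given $H_{t-1}$ is $y_g(e_t)/T$, where
$$
y_g(e)=G\int_{\mathcal X_g}q\,\Big(\phi_g,\ e(\cdot,w)\phi_g\phi_g^\top,\ e(\cdot,w)\mu(\cdot,w)\phi_g\Big)dP .
$$
Under Assumption 3 below, all $y_g(e)$ lie in one known compact set of triples $(u,\Sigma,v)$ with $\Sigma$ positive definite. Fix a smooth, compactly supported $F$ that equals $u^\top\Sigma^{-1}v$ on this set, and write $F(y)=\int\check F(\omega)\exp(i\omega\cdot y)\,d\omega$.

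Ordinary subgroup regression would average $F(\sum_tO_{t,g})$ over the cubes. We replace each exponential by a product in which no observation is multiplied by itself. This removes the bias caused by the curvature of $F$.

**Algorithm 1** Debiased Subgroup Regression

Input: the unordered sample $\{(X_t,W_t,Y_t)\}$.

1. Set $1/h=\lceil T^{1/(2\beta+d)}\rceil$.
2. For each pair $(q,w)$ in (4), compute
$$
\widehat Q(q,w)=\operatorname{Re}\frac1G\sum_g\int_{|\omega|\le\sqrt m}\check F(\omega)\prod_{t=1}^T(1+i\omega\cdot O_{t,g})\,d\omega. \tag{5}
$$
3. Combine these estimates as in (4), and clip the result to $[0,1]$.

Output: the resulting estimate $\widehat Q_{T,S}$.

## 4. Main Results

### 4.1. Assumptions

**Assumption 1 (Logging class).** *The class $\mathcal E$ is nonempty and convex, and there is $\eta\in(0,1/K)$ such that $e\ge\eta$ for all $e\in\mathcal E$.*

Convexity lets the agent mix its rules, and taking a convex hull does not change $\mathrm{gw}$. The floor provides a benchmark: the estimator $T^{-1}\sum_t\pi(Z_t)Y_t/e_t(Z_t)$, which is not pooled, has mean absolute error at most $(\eta T)^{-1/2}$ for every agent.

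**Assumption 2 (Locally nonparametric rewards).** *The context law is known, $\mathcal P=\{P\}$. There is a linear space $\mathcal V$ of bounded functions, dense in $L_2(\nu)$, such that for every finite vector $\phi$ of elements of $\mathcal V$, we have $(1+\theta^\top\phi)/2\in\mathcal M$ for all sufficiently small $\theta$.*

This holds when $\mathcal M$ is unrestricted. On a cube, it also holds for balls of smooth or analytic functions around $1/2$, with $\mathcal V$ the polynomials.

**Assumption 3 (Smoothness model).** *Contexts lie in $[0,1]^d$. For given $\alpha\ge0$, $\beta>0$, $L\ge1$, $\eta\in(0,1/K)$ and $\delta\in[0,1]$:*

(a) *$\mathcal P$ consists of all laws with a density in $[1/L,L]$;*

(b) *$\mathcal M$ consists of all $[0,1]$-valued $\mu$ such that each $\mu(\cdot,w)$ has $L_2$-Sobolev norm of order $\beta$ at most $L$;*

(c) *$\mathcal E$ consists of all rules with $e\ge\eta$ and $\|e-1/K\|_\infty\le\delta$ such that each $e(\cdot,w)$ has Hölder norm of order $\alpha$ at most $L$.*

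Both norms are normalized so that the constant $1$ has norm one. The choice $\alpha=0$ imposes no smoothness on the rules. The parameter $\delta$ measures how stable the design is and may depend on $T$. The choice $\delta=1$ imposes no stability.

### 4.2. Minimax Theorems

**Theorem 1 (When pooling preserves the parametric rate).** *Under Assumptions 1 and 2, there are $c,C>0$ depending only on $\eta$ such that*
$$
c\,(1+\mathrm{gw})\le\liminf_{T\to\infty}\sqrt T\,R_T\le\sup_T\sqrt T\,R_T\le C\,(1+\mathrm{gw}).
$$
*In particular, $R_T=O(T^{-1/2})$ if and only if $\mathrm{gw}<\infty$. In that case $\widehat Q_{T,C}$ attains the upper bound.*

For example, take a fixed-arm policy, and let $\mathcal E$ contain all rules above the floor that are constant on $G$ equally likely subgroups. Then $\mathrm{gw}$ is a constant multiple of $\sqrt G$. In the worst case, pooling divides the effective sample size by a factor of order $G$, whatever bias correction is applied.

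**Theorem 2 (The rate of pooled estimation).** *Suppose that Assumption 3 holds. If $\alpha<d/2$, then for all sufficiently large $T$,*
$$
R_T\asymp T^{-1/2}+\min\left\{\delta,\;T^{-\alpha/(2\beta+d)}\right\}T^{-\beta/(2\beta+d)}. \tag{6}
$$
*If $\alpha>d/2$, then $R_T\asymp T^{-1/2}$. If $\alpha=d/2$, then $cT^{-1/2}\le R_T\le CT^{-1/2}\log T$. All constants depend only on $\alpha,\beta,d,L,\eta,K$.*

*The upper bounds are attained by $\widehat Q_{T,S}$, which does not use $P$, $\bar e$ or $\delta$. The lower bounds hold even when $P$ is known to be uniform, rewards are binary, and the agent changes its rule at most once.*

We outline the lower bound, which is the main step. After a first batch, the agent draws one sign per cube and uses it to raise or lower the propensity there. The mean of the sign is proportional to the imaginary part of a likelihood ratio, evaluated at an imaginary shift of the reward parameter. Such a ratio is bounded, so it can serve as a randomization probability.

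Pooling averages over which observations came from the first batch. For binary rewards, this average is exactly the likelihood ratio of the pooled sample at a smaller imaginary shift. Cauchy's theorem moves the shift from the likelihood onto the prior. The adaptive experiment then looks like an iid experiment under a different prior, and the two priors give different policy values.

### 4.3. Consequences for Stable Designs

Taking $\alpha=0$ in (6) shows how stable a design must be when its rules are otherwise unrestricted. Root-$T$ pooled estimation is possible exactly when
$$
\delta=O\big(T^{-d/(4\beta+2d)}\big).
$$
Uniform convergence of the propensities to a known deterministic limit is thus insufficient. The next result shows the effect on confidence intervals.

**Corollary 1 (Failure of coverage).** *Suppose that Assumption 3 holds with $0<\alpha<d/2$ and $\delta=1$. Consider any confidence interval that is pooled in the sense of Definition 1. Suppose that, uniformly over iid experiments in the model, it has asymptotic coverage at least $95\%$ and length $o_p(T^{-(\alpha+\beta)/(2\beta+d)})$. Then there is a sequence of two-batch experiments in the model with*
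$$
\max_{t\le T}\|e_t-1/K\|_\infty=O\big(T^{-\alpha/(2\beta+d)}\big)
$$
*along which its coverage is at most $5\%+o(1)$.*

The length condition holds for every interval of length $O_p(T^{-1/2})$, whether frequentist or Bayesian.

**Remark 2.** These are worst-case statements. The least favorable agent is chosen together with the environment and depends on it. We do not claim that a particular algorithm, such as Thompson sampling, attains the bounds. Nor do the lower bounds apply to procedures that use the agent's algorithm.

## 5. Conclusion

Under a fixed floor, the complexity of the logging class determines whether a bandit log can be pooled without losing the parametric rate. In smoothness models with $\alpha<d/2$ and no stability restriction, pooling loses a polynomial factor. The average propensity, which suffices for root-$T$ estimation in non-adaptive experiments, then does not improve the minimax rate.

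Three questions remain. We have not determined the logarithmic factor at $\alpha=d/2$. Our upper bounds assume a fixed floor, and the sharp dependence on a vanishing floor is unknown. Finally, our estimators are designed to establish rates. Algorithm 1 requires the smoothness indices, and we have not studied its numerical performance.

## Appendix

Constants $c,C$ may change from line to line. They depend only on the quantities allowed in the theorem being proved. We use the following standard results (Freedman 1975, Talagrand 2014, van der Vaart and Wellner 1996).

**Proposition 1 (Tools).**

(a) *(Freedman.) Suppose that a martingale $M$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $V$. Then $\mathbb P(|M_T|\ge x)\le2\exp\{-x^2/(2V+2bx/3)\}$.*

(b) *(Sudakov–Fernique.) If centered Gaussian vectors satisfy $\mathbb E(\xi_j-\xi_l)^2\le\mathbb E(\xi'_j-\xi'_l)^2$ for all $j,l$, then $\mathbb E\max_j\xi_j\le\mathbb E\max_j\xi'_j$.*

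(c) *(Sudakov; majorizing measures.) A subset of $L_2(\nu)$ with finite width is totally bounded. Every finite $\mathcal F\subset L_2(\nu)$ has subsets $\mathcal F_n$, eventually equal to $\mathcal F$, with $|\mathcal F_0|=1$ and $|\mathcal F_n|\le2^{2^n}$, such that $\max_{f\in\mathcal F}\sum_n2^{n/2}\operatorname{dist}(f,\mathcal F_n)$ is at most a universal constant times the width of $\mathcal F$.*

(d) *(Kolmogorov–Tikhomirov; Dudley.) For $\alpha>0$, a subset of an $\alpha$-Hölder ball on $[0,1]^d$ has sup-norm $r$-nets of logarithmic size at most $Cr^{-d/\alpha}$. Suppose that a process $\mathbb U$ on this set has sub-Gaussian increments with scale $s\|e-e'\|_\infty$. Then, for $r\le1$ and any $e_0$ in the set, there is an $r$-net on which*
$$
\mathbb E\max_e|\mathbb U(e)-\mathbb U(e_0)|\le Cs\Big(1+\int_r^1u^{-d/(2\alpha)}du\Big).
$$

### A: Upper Bound for the Chained Weighting Estimator

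Assume $\mathrm{gw}<\infty$. Since $\|\pi/e-\pi/e'\|\le\eta^{-2}\|\pi e-\pi e'\|$, Proposition 1(b) bounds the width of $\{\pi/e\}$ by $\eta^{-2}\mathrm{gw}$. Proposition 1(c) then gives a finite $T^{-1/2}$-net and subsets satisfying (2). By convexity, $\bar e\in\mathcal E$. Hence
$$
\|f_N-\pi/\bar e\|\le T^{-1/2},\qquad\sum_{n=1}^N2^{n/2}\|\Delta_n\|\le C\,\mathrm{gw}. \tag{7}
$$

Define $\mathbb M(g)=T^{-1}\sum_tg(Z_t)Y_t-\int g\mu\bar e\,d\nu$. For fixed $g$, the variable $T\,\mathbb M(g)$ is the terminal value of a martingale with total conditional variance at most $T\|g\|^2$. We have
$$
\widehat Q_{T,C}-Q=\mathbb M(f_0)+\sum_n\mathbb M(\widetilde\Delta_n)+\sum_n\int(\widetilde\Delta_n-\Delta_n)\mu\bar e\,d\nu+\int(f_N-\pi/\bar e)\mu\bar e\,d\nu .
$$
The first term has mean absolute value at most $C/\sqrt T$. The last is at most $T^{-1/2}$ in absolute value, because $\|\bar e\|\le1$. By the choice of truncation level,
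$$
\int|\widetilde\Delta_n-\Delta_n|\,d\nu\le2^{n/2}\|\Delta_n\|/\sqrt T,
$$
so (7) bounds the third term by $C\,\mathrm{gw}/\sqrt T$.

For the second term, $\Delta_n$ takes at most $2^{2^{n+1}}$ values. For each fixed value and each $u\ge1$, Proposition 1(a) gives
$$
\mathbb P\Big(|\mathbb M(\widetilde\Delta_n)|>u2^{n/2}\|\Delta_n\|/\sqrt T\Big)\le2\exp(-u2^n/4).
$$
Take a union bound over all values and all $n$, and apply (7). For $u\ge16$, the second term exceeds $Cu\,\mathrm{gw}/\sqrt T$ in absolute value with probability at most $C\exp(-u/8)$. Integrating in $u$ proves the upper bound in Theorem 1. ∎

### B: Upper Bound for the Debiased Subgroup Estimator

Fix $(q,w)$ and suppress the arm from the notation. Put $\rho=\min(\delta,h^\alpha)$, and note that $m^{-1/2}\asymp h^\beta$. Again $\bar e\in\mathcal E$ by convexity.

**Lemma 1 (Approximation).** *For every $e\in\mathcal E$, we have $|G^{-1}\sum_gF(y_g(e))-Q(q,w)|\le C\rho h^\beta$.*

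*Proof.* Let $p$ be the projection of $\mu$ in $L_2(qe\,dP)$ onto the piecewise polynomials spanned by the $\phi_g$. Then $G^{-1}\sum_gF(y_g(e))=\int qp\,dP$. For any such piecewise polynomial $p'$, orthogonality gives
$$
\int q(\mu-p)\,dP=\int(\mu-p)(1/e-p')\,qe\,dP .
$$
The measure $qe\,dP$ has a bounded density. Polynomial approximation in Sobolev spaces (Dupont and Scott 1980) therefore bounds the $L_2(qe\,dP)$ norm of $\mu-p$ by $Ch^\beta$. Taking $p'=K$ gives $\|1/e-p'\|_\infty\le C\delta$. If $\alpha>0$, the Taylor polynomials of $1/e$ give $Ch^\alpha$. The Cauchy–Schwarz inequality completes the proof. ∎

Let $\sigma$ be the first time that some cube has received more than $2Lm$ contexts. Chernoff's bound gives $\mathbb P(\sigma\le T)\le G\exp(-m/3)$. For $|\omega|\le\sqrt m$, define the martingales
$$
N_{t,g}(\omega)=\prod_{s\le t\wedge\sigma}\frac{1+i\omega\cdot O_{s,g}}{1+i\omega\cdot y_g(e_s)/T}
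$$
and the process
$$
\mathbb U_\omega(e)=\frac1G\sum_g\exp\big(i\omega\cdot y_g(e)\big)\big(N_{T,g}(\omega)-1\big),\qquad e\in\mathcal E .
$$

**Lemma 2 (Effect of adaptivity).** *We have $\mathbb E|\mathbb U_\omega(\bar e)|\le C(1+|\omega|^2)a_T$, where*
$$
a_T=\begin{cases}T^{-1/2}+\rho m^{-1/2},&\alpha<d/2,\\ T^{-1/2}\log T,&\alpha=d/2,\\ T^{-1/2},&\alpha>d/2.\end{cases}
$$

*Proof.* Every denominator in $N_{t,g}$ has modulus at least one. At most $2Lm+1$ numerators differ from one, and each has squared modulus at most $1+C/m$. Thus $|N_{t,g}|\le C$, and
$$
|N_{t,g}-N_{t-1,g}|\le C|\omega|\big(m^{-1}\mathbf 1[X_t\in\mathcal X_g]+T^{-1}\big). \tag{8}
$$
We use (8) in two ways, together with $|y_g(e)-y_g(e')|\le C\|e-e'\|_\infty$.

First, orthogonality of martingale increments gives $\mathbb E|N_{T,g}-1|^2\le C|\omega|^2/m$. Hence
$$
\mathbb E\sup_{\|e-e'\|_\infty\le r}|\mathbb U_\omega(e)-\mathbb U_\omega(e')|\le C|\omega|^2r\,m^{-1/2}. \tag{9}
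$$

Second, each context falls in one cube and $Gm=T$. For deterministic complex $c_g$, the martingale $G^{-1}\sum_gc_g(N_{t,g}-1)$ therefore has increments bounded by $C|\omega|\max_g|c_g|/T$. By Azuma's inequality, $\mathbb U_\omega$ has sub-Gaussian increments with scale $C|\omega|^2T^{-1/2}\|e-e'\|_\infty$. For the same reason, $\mathbb E|\mathbb U_\omega(1/K)|\le C|\omega|T^{-1/2}$.

If $\delta\le h^\alpha$, which includes the case $\alpha=0$, apply (9) with $r=\delta$ and $e'=1/K$. This gives the bound $C(1+|\omega|^2)(T^{-1/2}+\delta m^{-1/2})$.

If $\delta>h^\alpha$, combine (9) with Proposition 1(d) at $r=h^\alpha$. This gives the bound
$$
C(1+|\omega|^2)\Big\{h^\alpha m^{-1/2}+T^{-1/2}\Big(1+\int_{h^\alpha}^1u^{-d/(2\alpha)}du\Big)\Big\}.
$$
The integral is $O(h^{\alpha-d/2})$, $O(\log T)$ and $O(1)$ in the three regimes. Since $m^{-1/2}=h^{-d/2}T^{-1/2}$, the lemma follows in both cases. ∎

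*Proof of the upper bounds in Theorem 2.* The map $y_g$ is affine and bounded. For $|\omega|\le\sqrt m$, it follows that
$$
\prod_{t=1}^T\big(1+i\omega\cdot y_g(e_t)/T\big)=\exp\big(i\omega\cdot y_g(\bar e)\big)\big(1+O(|\omega|^2/T)\big).
$$
The function $\check F$ decays faster than any polynomial, and $m$ grows polynomially in $T$. Thus $\int(1+|\omega|^2)|\check F|\le C$ and $\int_{|\omega|>\sqrt m}|\check F|\le C/T$. On $\{\sigma>T\}$, equation (5) becomes
$$
\widehat Q(q,w)=\frac1G\sum_gF(y_g(\bar e))+\operatorname{Re}\int_{|\omega|\le\sqrt m}\check F(\omega)\,\mathbb U_\omega(\bar e)\,d\omega+O(1/T).
$$
On $\{\sigma\le T\}$, the clipped estimator has error at most one. Lemmas 1 and 2 now give $\mathbb E|\widehat Q_{T,S}-Q|\le C(\rho h^\beta+a_T)\le Ca_T$. ∎

### C: Lower Bound for an Arbitrary Logging Class

Both lower bounds use the following agent. Fix $e_0\in\mathcal E$ and finitely many functions $\gamma_s$ with $e_0+4\gamma_s\in\mathcal E$. Put
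$$
\bar e_s=e_0+\gamma_s,\qquad r_s=\frac{e_0}{2\bar e_s}.
$$
The agent draws $T_1\sim\mathrm{Binomial}(T,1/2)$ and uses $e_0$ for $T_1$ rounds. It then draws an index $S$ with probabilities $k(s\mid\text{first batch})$. For the remaining rounds it uses $e_0+\chi\gamma_S$, where $\chi=\min\{4,T/(T-T_1)\}$. Whenever $T_1\le3T/4$, its pooled propensity is exactly $\bar e_S$.

In the *idealized experiment*, $\chi$ is replaced by $2$ and the estimator is given $\bar e_S$. Let $\mathbb P_s$ be the law of $T$ iid rounds under the rule $\bar e_s$.

**Lemma 3 (Pooling two batches).** *Fix the environment.*

(a) *The actual and idealized laws of $S$, the log and the propensity given to the estimator differ in total variation by at most $C\max_s\|\gamma_s\|_\infty+\exp(-T/8)$.*

(b) *In the idealized experiment, there is a rearrangement $\mathcal D$ of the log such that $(S,\mathcal D)$ has law $\bar k(s\mid\mathcal D)\,\mathbb P_s(d\mathcal D)$, where*
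$$
\bar k(s\mid\mathcal D)=\mathbb E_\ell\,k\big(s\mid(Z_t,Y_t)_{t:\ell_t=1}\big)
$$
*and the $\ell_t$ are independent $\mathrm{Bernoulli}(r_s(Z_t))$ variables.*

*Proof.* (a) We have $\mathbb P(T_1>3T/4)\le\exp(-T/8)$. Otherwise $|\chi-2|\le8|T_1-T/2|/T$. Given $T_1$, each round contributes at most $K\eta^{-1}(\chi-2)^2\max_s\|\gamma_s\|_\infty^2$ to the Kullback–Leibler divergence. Sum over rounds, apply Pinsker's inequality, and use $\operatorname{Var}(T_1)=T/4$.

(b) Give $T$ slots independent fair labels $\ell_t\in\{0,1\}$, and fill the slots labelled $1$ first. Let $\mathcal D$ list the observations in slot order. Apart from the context and reward factors, the joint density of $(\ell,S,\mathcal D)$ is
$$
k\big(s\mid(Z_t,Y_t)_{t:\ell_t=1}\big)\prod_{t:\ell_t=1}\frac{e_0(Z_t)}2\prod_{t:\ell_t=0}\frac{(e_0+2\gamma_s)(Z_t)}2 .
$$
The two kinds of factors equal $\bar e_sr_s$ and $\bar e_s(1-r_s)$. Sum over $\ell$. ∎

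*Proof of the lower bound in Theorem 1.*

**Step 1: The parametric bound.** Choose $\phi\in\mathcal V$ with $\|\phi-1\|\le1/2$, so that $\int\pi\phi\,d\nu\ge1/2$. Under one fixed rule, compare binary rewards with means $1/2$ and $(1+c\phi/\sqrt T)/2$. The divergence between the two experiments is $O(c^2)$, and their values differ by at least $c/(4\sqrt T)$. For small $c$, Le Cam's two-point argument gives
$$
R_T\ge c'T^{-1/2}\qquad\text{for all large }T. \tag{10}
$$

**Step 2: Two experiments.** Fix rules $e_0,e^{(1)},\dots,e^{(J)}\in\mathcal E$, and let $\mathrm{gw}_J=\mathbb E\max_j\mathbb G(\pi e^{(j)})$. Put $\gamma_j=\epsilon(e^{(j)}-e_0)$. Choose $\epsilon\le1/4$, depending only on $\eta$, so that the bound in Lemma 3(a) is at most $0.05$ for large $T$. Let $f_j=\pi/\bar e_j$ and $f=(f_1,\dots,f_J)^\top$.

Given $\iota>0$, Assumption 2 provides a vector $\phi$ of elements of $\mathcal V$, linearly independent in $L_2(\nu)$, and matrices $B_j$ with $\|r_jf-B_j\phi\|\le\iota$ for all $j$. Draw $v$ from the uniform law $\Pi$ on $[-M,M]^{\dim\phi}$. Let the rewards be binary with mean $(1+T^{-1/2}v^\top\phi)/2$, which lies in $\mathcal M$ for large $T$. Write
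$$
\widetilde Y_t=2Y_t-1,\qquad\varepsilon_t=\widetilde Y_t-T^{-1/2}v^\top\phi(Z_t),\qquad\xi=T^{-1/2}\sum_{t\le T_1}f(Z_t)\varepsilon_t .
$$
Experiment A is the idealized experiment with $k(j\mid\xi)\propto\exp\{(1+\log J)\xi_j\}$. This choice ensures that $\mathbb E[\max_j\xi_j-\xi_S\mid\xi]\le1$. By the central limit theorem,
$$
\xi\xrightarrow{d}\xi^\infty\sim\mathcal N\Big(0,\tfrac12\int ff^\top e_0\,d\nu\Big),\qquad\mathbb P(S=j\mid v)\to p_j:=\mathbb E\,k(j\mid\xi^\infty).
$$
In experiment B, the index $S$ has law $(p_j)$ independently of $v$, and the rounds are iid under $\bar e_S$.

**Step 3: The pooled laws are close.** Fix $j$ and $v$, and work under the iid law $\mathbb P_{j,v}$. In Lemma 3(b), the argument of $k$ is
$$
T^{-1/2}\sum_t(r_jf)(Z_t)\varepsilon_t+T^{-1/2}\sum_t\big(\ell_t-r_j(Z_t)\big)f(Z_t)\varepsilon_t .
$$
Given $\mathcal D$, the second sum has independent centered terms of size $O(T^{-1/2})$. Its conditional covariance converges in probability to $\Sigma_j=\int r_j(1-r_j)ff^\top\bar e_j\,d\nu$, so the conditional central limit theorem applies. In the first sum, replacing $r_jf$ by $B_j\phi$ costs at most $\iota$ in root mean square.

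Define
$$
\Psi=T^{-1/2}\sum_t\phi(Z_t)\widetilde Y_t,\qquad I_j=\int\phi\phi^\top\bar e_j\,d\nu,\qquad\kappa_j(u)=\mathbb E\,k\big(j\mid B_ju+\mathcal N(0,\Sigma_j)\big).
$$
We have $T^{-1/2}\sum_t\phi(Z_t)\varepsilon_t=\Psi-I_jv+o_p(1)$. The function $k$ is bounded and Lipschitz, with a constant $C_J$ depending only on $J$. Therefore
$$
\limsup_T\mathbb E_{j,v}\big|\bar k(j\mid\mathcal D)-\kappa_j(\Psi-I_jv)\big|\le C_J\iota. \tag{11}
$$
Let $n_j$ be the $\mathcal N(0,I_j)$ density, and put $\tilde p_j=\int\kappa_jn_j$. Since $\mathbb E_{j,v}\bar k(j\mid\mathcal D)\to p_j$, inequality (11) implies $|p_j-\tilde p_j|\le C_J\iota$.

Under $\mathbb P_{j,0}$, we have $\Psi\xrightarrow{d}\mathcal N(0,I_j)$ and
$$
\frac{d\mathbb P_{j,v}}{d\mathbb P_{j,0}}=\prod_t\big(1+T^{-1/2}v^\top\phi(Z_t)\widetilde Y_t\big)=\exp\big(v^\top\Psi-v^\top I_jv/2\big)+o_p(1).
$$
The product and the exponential both have second moments bounded uniformly over $T$ and the support of $\Pi$. The approximation therefore also holds in $L_1$. Using $\exp(v^\top u-v^\top I_jv/2)\,n_j(u)=n_j(u-I_jv)$, we find that the limit superior of the $L_1$ distance between the laws of $(S,\mathcal D)$ in A and B is at most
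$$
2JC_J\iota+\sum_j\int\Big|\int g_j(u-I_jv)\,\Pi(dv)\Big|\,du,\qquad g_j=(\kappa_j-\tilde p_j)n_j .
$$
Let $\Pi_j$ be the density of $I_jv$. Since $\int g_j=0$, the $j$th integral is at most $\int|g_j(z)|\,\|\Pi_j(\cdot-z)-\Pi_j\|_{L_1}dz$. This tends to zero as $M\to\infty$, by dominated convergence. We choose $\iota$ small and then $M$ large, so that the total variation distance is at most $0.1$ for large $T$.

**Step 4: Separation.** Consider the following function of $(S,\mathcal D)$:
$$
\widetilde Q=\frac12+\frac1{2T}\sum_tf_S(Z_t)\widetilde Y_t .
$$
Under each $\mathbb P_{j,v}$, we have $T^{-1}\sum_t(f_j\phi)(Z_t)\to\int\pi\phi\,d\nu$ in probability. Since $\bar k\le1$ and there are finitely many $j$, in both experiments
$$
2\sqrt T(\widetilde Q-Q)=T^{-1/2}\sum_tf_S(Z_t)\varepsilon_t+o_p(1).
$$
In B, the leading term has mean square at most $\eta^{-2}$. In A, it equals $\xi_S$ plus a second-batch term with mean square at most $\eta^{-2}$.

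Now $|f_j-f_l|\ge\epsilon\pi|e^{(j)}-e^{(l)}|$, so Proposition 1(b) gives
$$
\mathbb E\max_j\xi_j^\infty\ge\epsilon\sqrt{\eta/2}\;\mathrm{gw}_J .
$$
The variance of a Gaussian maximum is at most the largest coordinate variance, which here is at most $\eta^{-2}$. Thus, for large $T$, each of the following holds with probability at least $0.95$:
$$
2\sqrt T(\widetilde Q-Q)\le C\ \text{ in B},\qquad2\sqrt T(\widetilde Q-Q)\ge c\,\mathrm{gw}_J-C\ \text{ in A}.
$$
The constants $c,C$ depend only on $\eta$.

Suppose that a pooled estimator $\widehat Q$ has worst-case risk at most $r/\sqrt T$. By Markov's inequality and Lemma 3(a), the bound $2\sqrt T|\widehat Q-Q|\le40r$ holds with probability at least $0.95$ in B and $0.9$ in A.

The statistic $2\sqrt T(\widetilde Q-\widehat Q)$ is therefore at most $C+40r$ with probability at least $0.9$ in B. By Step 3, this has probability at least $0.8$ in A. But in A, the same statistic is at least $c\,\mathrm{gw}_J-C-40r$ with probability at least $0.85$. The two events intersect, so $80r\ge c\,\mathrm{gw}_J-2C$.

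Together with (10), this gives $\liminf_T\sqrt TR_T\ge c(1+\mathrm{gw}_J)$. Taking the supremum over finite families of rules completes the proof. ∎

### D: Lower Bound in the Smoothness Model

The bound (10) holds under Assumption 3, with $\phi=1$. It remains to obtain the second term in (6). Let $\alpha<d/2$, and take $P$ uniform.

**Construction.** Use $G=h^{-d}$ cubes with $1/h=\lfloor c_1T^{1/(2\beta+d)}\rfloor$, where $c_1$ is a small constant chosen below. Put
$$
m=T/G,\qquad\tau=m^{-1/2},\qquad\epsilon=c_2\min(\delta,h^\alpha).
$$
Fix smooth $[0,1]$-valued functions $\psi\not\equiv0$ and $\varphi$, compactly supported in $(0,1)^d$, with $\varphi=1$ on the support of $\psi$. Let $\psi_g,\varphi_g$ be their copies on $\mathcal X_g$, with unchanged heights. Since $\sum_w\pi(x,w)=1$, we may number the arms so that
$$
\pi_g:=\int\pi(x,1)\psi_g(x)\,dx\in[0,1/G],\qquad\sum_g\pi_g\ge\frac1K\int\psi. \tag{12}
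$$

Let $I=[-1/2,1/2]$. For $\theta\in I^G$, the rewards are binary with
$$
\mu(x,1)=\frac12\Big(1+\sum_g\theta_g\psi_g(x)\Big)
$$
and with mean $1/2$ on the other arms. Thus $Q=\frac12+\frac12\sum_g\pi_g\theta_g$. Relative to fair-coin rewards, the likelihood is $\prod_g\Lambda_g(\theta_g)$, where
$$
\Lambda_g(z)=\prod_t(1+zb_{t,g}),\qquad b_{t,g}=\mathbf 1[W_t=1]\,\psi_g(X_t)(2Y_t-1).
$$

In the two-batch agent of Appendix C, take $e_0=1/K$. For $s\in\{-1,1\}^G$, set
$$
\gamma_s(x,1)=-\gamma_s(x,2)=\frac\epsilon K\sum_gs_g\varphi_g(x),
$$
with $\gamma_s=0$ on the other arms. The Hölder norm of $\gamma_s$ is at most $C\epsilon h^{-\alpha}$. For small $c_2$, we therefore have $\epsilon\le1/2$ and $e_0+4\gamma_s\in\mathcal E$, and the bound in Lemma 3(a) is at most $0.05$ for large $T$. Whenever $b_{t,g}\ne0$, the label probability is
$$
r_s(Z_t)=r(s_g):=\frac1{2(1+\epsilon s_g)}\le1 .
$$

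Let $\Omega$ be the event that each cube receives at most $2m$ contexts. Under any agent, $\mathbb P(\Omega^c)\le G\exp(-m/3)$. For $\theta\in I$, $|y|\le\tau$ and $|b|\le1$,
$$
\Big|\frac{1+(\theta+iy)b}{1+\theta b}\Big|\le(1+4\tau^2)^{1/2}\le\exp(2/m). \tag{13}
$$
On $\Omega$, any product of such factors over observations in one cube thus has modulus at most $1/c_0$, where $c_0=\exp(-4)$.

Our prior density on $I$ is the restriction of
$$
\lambda(z)=\operatorname{sech}(z/\tau)\Big/\int_I\operatorname{sech}(\theta/\tau)\,d\theta .
$$
This function is analytic in a neighborhood of the strip $|\operatorname{Im}z|\le\tau$. Since $|\cosh(a+ib)|\ge\cosh a\,|\cos b|$, we have
$$
|\lambda(\theta+iy)|\le2\lambda(\theta)\quad(|y|\le\tau),\qquad\tau\lambda(\pm1/2)\le C\exp(-\sqrt m/2). \tag{14}
$$

*Experiment A* is the idealized two-batch experiment in which the $\theta_g$ are iid with density $\lambda$. After the first batch, the agent draws the signs $S_g$ independently, with means
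$$
\zeta_g=c_0\operatorname{Im}\prod_{t\le T_1}\frac{1+(\theta_g+i\tau)b_{t,g}}{1+\theta_gb_{t,g}},
$$
clipped to $[-1,1]$. By (13), there is no clipping on $\Omega$.

*Experiment B* is non-adaptive. The pairs $(S_g,\theta_g)$ are iid, each $S_g$ is a fair sign, and given $S_g=s$, the density of $\theta_g$ on $I$ is proportional to
$$
\lambda_s(\theta)=\lambda(\theta)+sc_0\operatorname{Im}\lambda\big(\theta-ir(s)\tau\big).
$$
By (14), we have $\lambda/2\le\lambda_s\le3\lambda/2$. Given $(S,\theta)$, the rounds are iid under $\bar e_S$.

**Lemma 4 (Indistinguishability).** *The laws of $(S,\mathcal D)$ in A and B differ in total variation by at most $CG\exp(-\sqrt m/2)$, which tends to zero.*

*Proof.* As a reference law, take $S$ uniform, the $Z_t$ iid under $\bar e_S$, and independent fair-coin rewards. We work on $\Omega$.

In Lemma 3(b), we have $k(s\mid\cdot)=\prod_g(1+s_g\zeta_g)/2$. Different factors involve disjoint sets of labels, so they can be averaged separately. By independence of the labels,
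$$
\mathbb E_\ell\prod_{t:\ell_t=1}\Big(1+\frac{i\tau b_{t,g}}{1+\theta_gb_{t,g}}\Big)=\prod_t\Big(1+\frac{ir(s_g)\tau b_{t,g}}{1+\theta_gb_{t,g}}\Big)=\frac{\Lambda_g(\theta_g+ir(s_g)\tau)}{\Lambda_g(\theta_g)} .
$$
The densities of $(S,\mathcal D)$ in the two experiments are therefore $\prod_gA_g$ and $\prod_gB_g$, where
$$
A_g=\int_I\lambda(\theta)\Big\{\Lambda_g(\theta)+s_gc_0\operatorname{Im}\Lambda_g\big(\theta+ir(s_g)\tau\big)\Big\}d\theta,\qquad B_g=\frac{\int_I\lambda_{s_g}\Lambda_g}{\int_I\lambda_{s_g}} .
$$

Let $p$ be a polynomial and let $0\le y\le\tau$. Apply Cauchy's theorem to $\lambda(z-iy)p(z)$ on the rectangle with horizontal sides $I$ and $I+iy$. Bounding the vertical sides by (14) gives
$$
\Big|\int_I\lambda(\theta)p(\theta+iy)\,d\theta-\int_I\lambda(\theta-iy)p(\theta)\,d\theta\Big|\le C\exp(-\sqrt m/2)\max_{\pm,\ 0\le u\le y}\big|p(\pm\tfrac12+iu)\big|. \tag{15}
$$
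Taking $p=1$ shows that $\int_I\lambda_s=1+O(\exp(-\sqrt m/2))$. Taking $p=\Lambda_g$ and using (13) shows that
$$
\Big|A_g-\int_I\lambda_{s_g}\Lambda_g\Big|\le C\exp(-\sqrt m/2)\big\{\Lambda_g(\tfrac12)+\Lambda_g(-\tfrac12)\big\}.
$$

Now condition on $S$ and all the $Z_t$ under the reference law. For every complex $z$, the variable $\Lambda_g(z)$ has conditional mean one. Thus $A_g$ and $B_g$ are nonnegative with conditional mean one, and $\mathbb E|A_g-B_g|\le C\exp(-\sqrt m/2)$. Factors from different cubes are conditionally independent. Replacing one factor at a time gives
$$
\mathbb E\Big|\prod_gA_g-\prod_gB_g\Big|\le CG\exp(-\sqrt m/2).
$$
Adding the probability of $\Omega^c$ proves the bound. It tends to zero because $m$ grows polynomially in $T$. ∎

**Lemma 5 (Separation).** *For sufficiently small $c_1$, in both experiments $\mathbb P(\mu\in\mathcal M)\to1$ and $\operatorname{Var}(Q)\le C/T$. If $\epsilon\tau\ge T^{-1/2}$ and $T$ is large, then*
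$$
D_T:=\mathbb E_AQ-\mathbb E_BQ\ge c\,\epsilon\tau .
$$

*Proof.* In each experiment the $\theta_g$ are iid with $\mathbb E\theta_g^4\le C\tau^4$. By (12), we get $\operatorname{Var}(Q)\le C\tau^2/G=C/T$. By Chebyshev's inequality, $G^{-1}\sum_g\theta_g^2\le C\tau^2$ with probability tending to one.

The Sobolev norm of order $\beta$ of $\sum_g\theta_g\psi_g$ is at most $Ch^{-\beta}(G^{-1}\sum_g\theta_g^2)^{1/2}$. For integer orders this follows from the disjoint supports, and for other orders it follows by interpolation. Since $\tau h^{-\beta}\le c_1^{\beta+d/2}$, choosing $c_1$ small gives $\mathbb P(\mu\in\mathcal M)\to1$.

By symmetry, $\mathbb E_A\theta_g=0$. Applying (15) with $p(z)=z$ gives $\int_I\theta\lambda_s(\theta)\,d\theta=sc_0r(s)\tau+O(\exp(-\sqrt m/2))$. Averaging over the fair sign, we obtain
$$
\mathbb E_B\theta_g=-\frac{c_0\,\epsilon\tau}{2(1-\epsilon^2)}+O\big(\exp(-\sqrt m/2)\big).
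$$
The bound on $D_T$ now follows from (12). ∎

*Proof of the lower bound in Theorem 2.* The second term in (6) has order $\epsilon\tau$. Let $C_0\ge1$ be a large constant. If $\epsilon\tau\le C_0T^{-1/2}$, then (10) suffices.

Otherwise, Lemma 5 shows that for large $T$, in each experiment the event
$$
\{\mu\in\mathcal M,\ |Q-\mathbb EQ|\le D_T/4\}
$$
has probability at least $0.95$. Replace the idealized agent in A by the actual one, which leaves the law of $\theta$ unchanged. By Lemmas 3 and 4, the laws of any pooled estimator $\widehat Q$ in the two experiments differ in total variation by at most $0.1$.

Consider the test that compares $\widehat Q$ with the midpoint of $\mathbb E_AQ$ and $\mathbb E_BQ$. It errs with probability at least $0.45$ in one of the two experiments. In that experiment, with probability at least $0.4$, we have both $\mu\in\mathcal M$ and $|\widehat Q-Q|\ge D_T/4$. Therefore $R_T\ge D_T/10\ge c\,\epsilon\tau$. ∎

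*Proof of Corollary 1.* Here $\epsilon\asymp T^{-\alpha/(2\beta+d)}\to0$. By Lemmas 3 and 4, the laws of the interval under B and under the actual agent in A differ by $o(1)$ in total variation. Also $D_T\ge cT^{-(\alpha+\beta)/(2\beta+d)}$, which is of larger order than $T^{-1/2}$. Hence $Q=\mathbb EQ+o_p(D_T)$ in both experiments.

Up to an event of vanishing probability, B is a mixture of iid experiments in the model. So in B, with probability at least $0.95-o(1)$, the interval covers $Q$ and lies entirely below the midpoint of the two means. It then also lies below the midpoint with probability at least $0.95-o(1)$ in A, where $Q$ is above the midpoint with probability tending to one.

The average coverage in A is therefore at most $0.05+o(1)$. Some $\theta$ with $\mu\in\mathcal M$, together with its agent, has coverage at most $0.05+o(1)$. That agent satisfies $\|e_t-1/K\|_\infty\le4\epsilon/K$ for all $t$. ∎

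## References

Bibaut A, Dimakopoulou M, Kallus N, Chambaz A, van der Laan M (2021) Post-contextual-bandit inference. *Advances in Neural Information Processing Systems* 34.

Dupont T, Scott R (1980) Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation* 34:441–463.

Freedman DA (1975) On tail probabilities for martingales. *Annals of Probability* 3:100–118.

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118(15).

Kallus N, Saito Y, Uehara M (2021) Optimal off-policy evaluation from multiple logging policies. *International Conference on Machine Learning*.

Lai TL, Wei CZ (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10:154–166.

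Leiner J, Bibaut A, Kallus N, Ramdas A, Khamaru K (2026) Adaptive inference for functionals of M-estimands. *arXiv:2609.39274*.

Li J, Simchi-Levi D (2026) Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. *arXiv:2606.31190*.

Liang T (2021) How well generative adversarial networks learn distributions. *Journal of Machine Learning Research* 22.

Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH (2023) Statistical limits of adaptive linear models: Low-dimensional estimation and inference. *arXiv:2310.00532*.

Liu L, Mukherjee R, Newey WK, Robins JM (2017) Semiparametric efficient empirical higher order influence function estimators. *arXiv:1705.07577*.

McLeish DL (1974) Dependent central limit theorems and invariance principles. *Annals of Probability* 2:620–628.

Mendelson S, Zinn J (2006) Modified empirical CLT's under only pre-Gaussian conditions. *High Dimensional Probability*, IMS Lecture Notes–Monograph Series 51.

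Nie X, Tian X, Taylor J, Zou J (2018) Why adaptively collected data have negative bias and how to correct for it. *International Conference on Artificial Intelligence and Statistics*.

Ray K, van der Vaart A (2020) Semiparametric Bayesian causal inference. *Annals of Statistics* 48:2999–3020.

*Retrospective Inference for Stochastic Contextual Bandits.* Manuscript.

Robins JM, Ritov Y (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16:285–319.

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A (2009) Semiparametric minimax rates. *Electronic Journal of Statistics* 3:1305–1321.

Shen Z, Zenati H, Kallus N, Gretton A, Khamaru K, Bibaut A (2026) Efficient inference after directionally stable adaptive experiments. *arXiv:2602.21478*.

Shin J, Ramdas A, Rinaldo A (2019) Are sample means in multi-armed bandits positively or negatively biased? *Advances in Neural Information Processing Systems* 32.

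Talagrand M (2014) *Upper and Lower Bounds for Stochastic Processes* (Springer).

*Two Histograms Can Match a Full Adaptive Log.* *arXiv:2612.49703*.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

Zhan R, Hadad V, Hirshberg DA, Athey S (2021) Off-policy evaluation via adaptive weighting with data from contextual bandits. *arXiv:2106.02029*.

Zhang W, van der Laan M (2025) Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. Preprint.

Zhou F, Li P (2019) A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint.
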